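# A Short Proof of Glover's Surrogate Duality Theorems

Claude

*Autonomous unpublished manuscript*

*This paper derives the duality theorem and the restricted duality theorem of Glover (1975) from one separable problem with slack variables. Minimizing over its two groups of variables separately gives the surrogate problem, and sorting its feasible points by right-hand side gives the perturbed problems. The subgradient criteria, the sign of the multiplier and the complementary slackness conditions are all read from these two descriptions. The primal values concerned are assumed finite, as in the original, and no convexity is used. Three of the original implications assert that an optimal solution exists, and they are false unless the relevant primal minimum is attained. We prove them under that necessary hypothesis, and we give versions with minimizing sequences that require only finite values.*

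A SURROGATE relaxation replaces the constraints of a mathematical program by nonnegative combinations of them. Glover [5] determined when such a relaxation, with a Lagrangean term added to its objective, has the same value as the original program. His two main theorems answer the question both by complementary slackness and by subgradient inequalities for a parametric perturbation function.

The original proof treats the two kinds of answer by different means. It uses two observations on pairs of problems, three relations derived from them, a nonnegativity lemma, and an overestimation lemma whose two directions are argued separately. We replace these seven statements by one lemma, obtained by evaluating a single infimum in two ways. Both theorems then follow by substitution. The devices involved are classical, and the contribution is to arrange them so that one computation does all the work. No outside result is invoked in the proofs.

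## 1. THE PRIMAL PROBLEM AND THE COMPOSITE DUAL

We keep the notation of reference 5. Let $X$ be any set, and let $f\colon X\to\mathbb R$ and $g\colon X\to\mathbb R^m$ be any functions. The primal problem is

$$P\colon\quad \min_{x\in X} f(x),\quad\text{subject to}\quad g(x)\le 0,$$

and its value is denoted by $v(0)$. The value of a problem always means its infimum, which is $+\infty$ if the problem is infeasible. An optimal solution is a feasible point that attains the value. Vector inequalities are componentwise.

Let $u$ be a matrix with $m$ columns, let $z,w,y\in\mathbb R^m$, and put

$$\alpha=(u,z,w),\qquad X(u)=\{x\in X: ug(x)\le 0\}.$$

The surrogate problem and the parametric perturbed problem are

$$SP(u,z)\colon\quad \min_{x\in X(u)} f(x)+zg(x),$$

$$P(y;\alpha)\colon\quad \min_{x\in X(u)} f(x)+(z-w)g(x),\quad\text{subject to}\quad g(x)\le y.$$

Their values are $s(u,z)$ and $v(y;\alpha)$. The composite dual $D$ is to maximize $s(u,z)$ over $u\ge0$, $z\ge0$ (see Note 1).

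With $u$ and $z$ fixed, the optimality conditions of both theorems have the form

$$C(w)\colon\quad x\text{ is optimal for }SP(u,z),\qquad g(x)\le0,\qquad wg(x)=0.$$

We write $C(z)$ for the same conditions with $z$ in place of $w$.

## 2. BACKGROUND AND EARLIER PROOFS

Surrogate constraints were introduced by Glover [4], and Greenberg and Pierskalla [6] developed their theory for general mathematical programs. Karwan and Rardin [7, 8] compared the Lagrangean and surrogate duals and studied the search for multipliers in the composite dual. Müller et al. [10] survey the later work and apply multiple surrogate constraints to mixed-integer nonlinear programs.

The closest earlier argument, apart from Glover's own, comes from Lagrangean theory. The problem $SP(u,z)$ is the Lagrangean relaxation of $P(0;\alpha)$ over the set $X(u)$, with multiplier $w$. One could therefore appeal to the identification of optimal multipliers with negatives of subgradients, as developed by Gale [2], Geoffrion [3] and Rockafellar [11]. Written out in the usual way, that route has three components: a chain of inequalities for weak duality, an analysis of equality in the chain, and a conjugacy formula relating the dual function to the perturbation function. The proof below carries out only the third, in a form that also displays the optimal solutions, and obtains the other two from it.

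Three borrowed ideas should be identified.

- The equality of the two expressions (1) and (2) below is the classical conjugacy formula (see reference 11, Sections 29 and 30).
- Reading multiplier signs and complementary slackness from a minimization over slack variables is a textbook device; see, for example, Whittle [12].
- Assigning to each point its own right-hand side is the idea behind Everett's theorem [1]. Glover also uses it in his overestimation lemma.

## 3. THE SLACK PROBLEM

Introduce a vector $t\in\mathbb R^m$ of slack variables, priced at $w$, and consider

$$Q\colon\quad \min\ f(x)+zg(x)+wt,\quad\text{subject to}\quad x\in X(u),\quad t\ge0.$$

Let $q$ be its value. No sign restriction is placed on $u$, $z$ or $w$ in this definition.

**SLACK LEMMA.** *Assume $X(u)$ is nonempty.*

(a) *For any real number $c$, the inequality $v(y;\alpha)\ge c-wy$ holds for all $y$ if and only if $w\ge0$ and $s(u,z)\ge c$.*

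(b) *If $w\ge0$, then $s(u,z)\le v(0;\alpha)$. Moreover, $x$ then satisfies $C(w)$ if and only if $x$ is optimal for $P(0;\alpha)$ and $s(u,z)=v(0;\alpha)$.*

*Proof.* Nothing in $Q$ links $x$ to $t$, so we may minimize over each separately. This gives

$$q=s(u,z)\ \text{ if } w\ge0,\qquad q=-\infty\ \text{ otherwise}. \tag{1}$$

When $w\ge0$, it also shows that a feasible pair $(x,t)$ is optimal exactly when $x$ is optimal for $SP(u,z)$ and $wt=0$.

Now sort the feasible pairs into classes by the vector $y=g(x)+t$. Class $y$ consists of the pairs $(x,\,y-g(x))$ with $x$ feasible for $P(y;\alpha)$, and on it the objective is $f(x)+(z-w)g(x)+wy$. Thus class $y$ is the problem $P(y;\alpha)$ with the constant $wy$ added, and

$$q=\inf_y\,[v(y;\alpha)+wy]. \tag{2}$$

By (2), the inequality in (a) holds for all $y$ exactly when $q\ge c$. By (1), this proves (a).

For (b), class $0$ is $P(0;\alpha)$ itself, so $s(u,z)=q\le v(0;\alpha)$. The conditions $C(w)$ say that $(x,-g(x))$ is optimal for $Q$. A member of class $0$ is optimal for $Q$ exactly when it is optimal within the class and the class has value $q$. This proves (b). ∎

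## 4. THE TWO DUALITY THEOREMS

We state each theorem in a form that describes the whole set of optimal solutions and does not presume that this set is nonempty. After each proof we read off the original formulation.

**DUALITY THEOREM.** *Assume $u\ge0$, $z\ge0$, and $v(0)$ finite.*

(a) *A point $x$ satisfies $C(z)$ if and only if $x$ is optimal for $P$ and $s(u,z)=v(0)$.*

(b) *If $s(u,z)=v(0)$, then $(u,z)$ is optimal for $D$.*

(c) *For any given $w$, the relative subgradient inequality*

$$v(y;\alpha)\ge v(0)-wy\quad\text{for all }y \tag{3}$$

*holds if and only if $w\ge0$ and $s(u,z)=v(0)$.*

*Proof.* Since $u\ge0$, the set $X(u)$ contains the nonempty feasible set of $P$. For $w=z$, the problem $P(0;\alpha)$ is therefore $P$. Part (b) of the lemma now gives (a) and the bound $s(u,z)\le v(0)$. This bound holds for every nonnegative pair, which gives (b). Together with part (a) of the lemma for $c=v(0)$, it gives (c). ∎

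By (c), $s(u,z)=v(0)$ is equivalent to the validity of (3) for all $w\ge0$, which is Glover's criterion (see Note 2). If some $x^*$ satisfies $C(z)$, then (a) and (b) show that $s(u,z)=v(0)$, that $(u,z)$ is optimal for $D$, that $x^*$ is optimal for $P$, and that every optimal solution of $P$ satisfies $C(z)$. Conversely, if $s(u,z)=v(0)$ and $P$ has an optimal solution, that solution serves as $x^*$. These are all the assertions of the original duality theorem.

**RESTRICTED DUALITY THEOREM.** *Assume $v(0;\alpha)$ is finite.*

(a) *If $w\ge0$, then $x$ satisfies $C(w)$ if and only if $x$ is optimal for $P(0;\alpha)$ and $s(u,z)=v(0;\alpha)$.*

(b) *The parametric subgradient inequality*

$$v(y;\alpha)\ge v(0;\alpha)-wy\quad\text{for all }y \tag{4}$$

*holds if and only if $w\ge0$ and $s(u,z)=v(0;\alpha)$.*

(c) *Assume also $u\ge0$, $w\ge z\ge0$, and $v(0)$ finite. Then $C(w)$ implies $C(z)$. Moreover, $x$ satisfies $C(w)$ if and only if $x$ is optimal for both $P$ and $P(0;\alpha)$ and $s(u,z)=v(0;\alpha)=v(0)$.*

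*Proof.* Finiteness of $v(0;\alpha)$ makes $X(u)$ nonempty, so (a) and (b) are the lemma with $c=v(0;\alpha)$. In (c), $g(x)\le0$ gives $wg(x)\le zg(x)\le0$, so $C(w)$ implies $C(z)$. The equivalence then follows from part (a) of the two theorems. ∎

Part (b) is Glover's criterion as he states it. If $w\ge0$ and $P(0;\alpha)$ has an optimal solution, part (a) shows that $s(u,z)=v(0;\alpha)$ exactly when some $x^*$ satisfies $C(w)$. Under the further hypotheses of (c), it follows that $s(u,z)=v(0;\alpha)=v(0)$ exactly when some $x^*$ satisfies both $C(w)$ and $zg(x^*)=0$. In that event $(u,z)$ is optimal for $D$, and the points satisfying these conditions are precisely those optimal for both $P$ and $P(0;\alpha)$. This accounts for all of the original restricted theorem.

The subgradient criteria for a single surrogate constraint are special cases. Let $u$ be a vector.

- Taking $z=0$ and $w=u$ in (3) and (4) gives the criteria of Theorems 2 and 3 of reference 5.
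- Taking $u\ge0$, $z=-u$, $w=u$ and $c=v(0)$ in part (a) of the lemma gives Theorem 4 of reference 5, since $X(2u)=X(u)$.
- Taking $u=0$ and $w=z$ in (4) gives the Lagrangean criterion.

## 5. DUALITY WITHOUT ATTAINMENT

Three times above we passed from an equality of values to the existence of a point $x^*$, and each time we assumed that $P$ or $P(0;\alpha)$ has an optimal solution. Reference 5 explicitly assumes only that the values are finite. That is not enough, as the following example shows:

$$X=\mathbb R^2,\qquad f(x)=e^{x_1}+x_2^2,\qquad g(x)=x_2.$$

For $u\ge0$, all the problems $P$, $SP(u,z)$ and $P(y;\alpha)$ have finite values. None has an optimal solution, because decreasing $x_1$ always improves the objective. Yet $u=1$, $z=w=0$ gives $s(u,z)=v(0;\alpha)=v(0)=0$. Thus all three implications fail.

Nor can a weaker hypothesis serve when the values are equal. By part (a) of the theorems, the point $x^*$ whose existence is asserted is itself an optimal solution of $P$ or $P(0;\alpha)$.

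With finite values alone, the three equivalences remain true if points are replaced by sequences. Let $C'(w)$ be the statement that there are points $x^k\in X(u)$ with

$$g(x^k)\le0,\qquad f(x^k)+zg(x^k)\to s(u,z),\qquad wg(x^k)\to0.$$

**COROLLARY.** *Assume $s(u,z)$ and the primal values named in each part are finite.*

(a) *If $w\ge0$, then $s(u,z)=v(0;\alpha)$ if and only if $C'(w)$ holds.*

(b) *If $u\ge0$ and $z\ge0$, then $s(u,z)=v(0)$ if and only if $C'(z)$ holds.*

(c) *If $u\ge0$ and $w\ge z\ge0$, then $s(u,z)=v(0;\alpha)=v(0)$ if and only if $C'(w)$ holds. Any sequence as in $C'(w)$ also has $zg(x^k)\to0$.*

*Proof.* By definition, $v(0;\alpha)-s(u,z)$ is the infimum of

$$[f(x)+zg(x)-s(u,z)]+[-wg(x)]$$

over $x\in X(u)$ with $g(x)\le0$. Both brackets are nonnegative, so the infimum is zero exactly when both tend to zero along some sequence. This is (a), and (b) is the case $w=z$. For (c), the inequalities $wg(x^k)\le zg(x^k)\le0$ show that a sequence as in $C'(w)$ also serves for $C'(z)$. Now apply (a) and (b). ∎

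This division of the gap into an optimality term and a complementarity term is the one used by Larsson and Patriksson [9] for Lagrangean duality.

## 6. CONCLUSIONS

The perturbed problems $P(y;\alpha)$, each shifted by $wy$, partition one separable problem. When $w\ge0$, that problem has the value of the surrogate problem, and otherwise it is unbounded. The parametric subgradient inequality says that the class $y=0$ has the least value among the classes. The optimality conditions $C(w)$ identify the global minimizers lying in that class. The primal problem is the case $w=z$ with $u\ge0$. Both of Glover's theorems follow from this description, with attainment needed only where an optimal solution is asserted to exist.

## NOTES

1. Section 4 of reference 5 prints $D$ as a minimization. The definition of the surrogate dual in Section 1 of that paper, and the theorems themselves, show that maximization is meant. Further restrictions on $u$ and $z$ do not affect our proofs.

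2. Part (c) shows that it suffices to test (3) for one vector $w$. Glover's proof of his overestimation lemma also works for a fixed $w\ge0$, although his statement quantifies over all of them.
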